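# On the optimal rapid transit lines with no endpoint at an intersection point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider the simultaneous location of a service facility and a rapid transit line of length $\ell$ in the rectilinear plane. We study the solutions with no endpoint at a vertex of the grid spanned by the $M$ demand points. Let these points be drawn independently from a continuous positive density on a compact convex region, let the speed exceed an explicit threshold, and let $M^{-1/2}\ll\ell\ll1$. We prove that the probability that only such solutions are optimal tends to $1/2$, whatever the density. The weights may be equal, with $M$ odd, or independent with a common bounded continuous distribution. For arbitrary weighted demand and a line faster than walking, there can be $\Theta(M^3)$ strict local optima of this kind. Ignoring these solutions costs at most $(\sqrt2-1)\ell/2$ per unit of demand, and this constant is sharp.

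## 1 Introduction

Espejo and Rodríguez-Chía [4] proposed to locate a facility together with a transit line of given length. They stated that some optimal line has an endpoint at an intersection point of the grid spanned by the demand points. Díaz-Báñez et al. [2] gave a five-point counterexample, added a second family of solutions and derived an $O(M^3)$ algorithm. Espejo and Rodríguez-Chía [5] then described this second family by an equation for the angle of the line, which makes it finite. These works leave aside whether the second family is a rare exception or a normal feature of the model. In this paper we show that, for random demand and a short and fast line, it is needed half of the time (Section 2). We also determine how large it can be and how much can be lost without it (Section 3).

Let $a_1,\ldots,a_M\in\mathbb R^2$ be the demand points and $\omega_1,\ldots,\omega_M>0$ their weights. Users walk at unit speed with the norm $\|\cdot\|_1$. The line has Euclidean length $\ell$ and speed $k\ge1$, and it runs from an entrance $e$ to the facility $x$. A *segment* is a pair $y=(x,\theta)$, with
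$$e=x+\ell u(\theta),\qquad u(\theta)=(\cos\theta,\sin\theta).$$
The problem is
$$\min_y\ f(y)=\sum_{i=1}^M\omega_i\,d(a_i,y),\qquad d(a,y)=\min\{\|x-a\|_1,\ \|e-a\|_1+\ell/k\}.\tag{1}$$

The *fundamental lines* are the horizontal and vertical lines through the demand points, and $I$ is the set of their intersection points. Let $f^*$ be the optimal value of (1), and let $f_I$ be the best value among the segments with an endpoint in $I$.

**Definition 1.1.** The *captation region* of $y$ is
$$CR(y)=\{a\in\mathbb R^2:\|x-a\|_1\ge\|e-a\|_1+\ell/k\}.$$
Its points are *riders* and are *served* by $e$. The remaining points are *walkers* and are served by $x$. A segment is *sliding* if one endpoint lies on a horizontal fundamental line, the other lies on a vertical one, and neither belongs to $I$.

By [2, Lemma 2.1], some optimal segment has an endpoint in $I$ or is sliding. When $x$ is on the horizontal line and $0<\theta<\pi/2$, condition ii) of [5, Theorem 2.1] reads $\tan\theta=-w^b/w^a$ with $w^b>0$. In the absence of ties, $w^a$ is the weight of the walkers to the right of $x$ minus that to its left, and $w^b$ is the weight of the riders above $e$ minus that below it.

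In what follows, $|\cdot|$ is the maximum norm, and the coordinates of a generic point $a$ are written $(a_1,a_2)$. If $z$ is the endpoint serving $a$, let $\sigma(a,y)\in\{-1,0,1\}^2$ be the vector of signs of $z-a$. We say that $a$ *holds* coordinate $j$ if $\sigma_j(a,y)=0$. With $u^\perp(\theta)=(-\sin\theta,\cos\theta)$, put
$$g(a,y)=\big(\sigma(a,y),\ \mathbf 1_{CR(y)}(a)\,\sigma(a,y)\cdot u^\perp(\theta)\big)\in\mathbb R^3,\qquad G(y)=\sum_i\omega_i\,g(a_i,y).$$
The function $f$ is Lipschitz, with gradient $(G_1,G_2,\ell G_3)$ almost everywhere.

**Lemma 1.1.** *Let the demand points have distinct abscissas, distinct ordinates and weights at most $\bar\omega$. If $y$ is a local optimum, then $|G(y)|\le2\bar\omega$. If moreover no sum $\sum_{i=1}^M\pm\omega_i$ vanishes, then each of the two coordinates is held by some demand point.*

**Proof:** Keep every point assigned to the endpoint that serves it at $y$. The resulting cost is at least $f$ and equals $f$ at $y$, so it has a local minimum there.

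Its one-sided derivatives along $\pm x_j$ are $\pm G_j$ plus the weight of the points holding coordinate $j$, of which there are at most two. Its derivatives along $\pm\theta$ are at most $\ell(\pm G_3+2\bar\omega)$. All these derivatives are nonnegative, which gives the bound. If no point holds coordinate $j$, then $G_j=0$, and $G_j$ is a signed sum of all the weights. $\square$

## 2 Frequency of the sliding solutions

Let $K$ be a compact convex set with nonempty interior. Let $\mu$ be a probability measure on $K$ whose density $\rho$ is continuous and positive on $K$. Place the origin at the coordinatewise median of $\mu$, so that opposite quadrants have equal mass. After a reflection, the first and third quadrants have mass $\alpha$ and the other two have mass $\beta\le\alpha$, where $\alpha+\beta=1/2$. Convexity of $K$ implies that $\beta>0$, and hence that the origin is interior to $K$. Define
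$$k_0=\frac{\alpha+\sqrt{\alpha^2+\beta^2}}{\sqrt2\,\beta}.$$

**Theorem 2.1.** *Let the demand points be independent with law $\mu$, and assume one of the following:*

- *(a) all the weights equal $1$ and $M$ is odd;*
- *(b) the weights are independent of each other and of the points, with a fixed bounded atomless law of mean $1$.*

*Let $k>k_0$ be fixed, and let $\ell=\ell_M$ satisfy $\ell\to0$ and $M\ell^2\to\infty$. Then, as $M\to\infty$:*

- *i) $\mathbb P(f_I>f^*)\to1/2$;*
- *ii) $M(f_I-f^*)$ is bounded in probability.*

**Remark 2.1.** The example in [2] shows that $f_I>f^*$ is possible. Theorem 2.1 shows that it is frequent, although the typical loss is very small. The hypotheses on $\ell$ say that the line is short compared with the region and long compared with the distance between neighbouring users. If $\rho$ has a horizontal or vertical axis of symmetry, then $k_0=1+1/\sqrt2<1.71$. We make no claim for $k\le k_0$, or for equal weights and even $M$.

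**Remark 2.2.** The closest probabilistic work that we know is Knight's study [6] of the observations fitted exactly by a regression quantile. That problem is convex and its criterion is fixed. Problem (1) is not convex, its criterion here varies with $M$, and four directions compete for the optimum. The threshold $k_0$ marks a change in the best direction. Chen and Nie [1] found a similar change in a continuous origin–destination model.

In order to prove the theorem, we locate the optimum within distance $O(1/M)$ without observing the few demand points that determine its exact position. Among these, a point nearly aligned vertically with $x$ has almost the same effect on $f$ as one nearly aligned vertically with $e$. The two cases are almost equally likely, so the endpoint that lands on a vertical fundamental line is chosen by a fair coin.

Throughout this section $M$ is large, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants that depend only on $\rho$, $k$ and the law of the weights. All the hypotheses on the data in Lemma 1.1 hold almost surely.

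### 2.1 Direction of the optimal segment

Let $\tau=\sqrt{2\alpha^2+2\beta^2}$. Let $\theta_1,\ldots,\theta_4$ be the four distinct directions of $\pm(\alpha+\beta,\alpha-\beta)$ and $\pm(\alpha-\beta,\alpha+\beta)$, with $\tau u(\theta_1)=(\alpha+\beta,\alpha-\beta)$.

**Lemma 2.1.** *Given fixed neighbourhoods of the four segments $(0,\theta_\nu)$, w.h.p. every optimal segment lies in one of them.*

**Proof:** Write $f(y)=\sum_i\omega_i\|x-a_i\|_1-S(y)$, where $0\le S\le\sqrt2\,\ell\sum_i\omega_i$. Divided by $M$, the first sum is convex in $x$ and converges to a function minimized only at the origin. Hence the optimal $x$ tends to $0$ in probability.

Consider a point at distance more than $|x|+\ell$ from both axes, in the quadrant with sign vector $s$. It saves $\ell(s\cdot u(\theta)-1/k)_+$. Thus, as $M\to\infty$ and $x\to0$, the function $S(x,\theta)/(M\ell)$ converges in probability, uniformly in $\theta$, to
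$$h(\theta)=\sum_s m_s\,(s\cdot u(\theta)-1/k)_+,$$
where $m_s$ is the mass of the quadrant. The optimal $\theta$ maximizes $S(x,\cdot)$, so it approaches the set of maximizers of $h$.

Opposite quadrants cannot both contribute to $h$. One quadrant gives at most $\alpha(\sqrt2-1/k)$. For two adjacent quadrants, $\sum m_s(s\cdot u(\theta)-1/k)$ has maximum $\tau-1/(2k)$, attained only in the direction of $\sum m_s s$. The inequality $\tau-1/(2k)>\alpha(\sqrt2-1/k)$ is equivalent to $k>k_0$. Hence the maximizers are $\theta_1,\ldots,\theta_4$. $\square$

The map $a\mapsto-a$ and the exchange of coordinates preserve our hypotheses and take $\theta_1$ to the other three directions. We therefore work in a small closed cube $U$ centered at $(0,\theta_1)$ and independent of $M$. Everything below has an analogue for each $\theta_\nu$.

Since $\cos\theta_1-|\sin\theta_1|=2\beta/\tau>1/k$, for $y\in U$ we have
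$$CR(y)=\{a:a_1\ge b(a_2)\},\qquad b(t)=\tfrac12\big(x_1+e_1+\ell/k+|t-e_2|-|t-x_2|\big),\tag{2}$$
and $x_1+\ell/C\le b(t)\le e_1-\ell/C$. The boundary of $CR(y)$ consists of two vertical rays joined by a piece of length $O(\ell)$.

Let $\Gamma(y)$ be the union of this boundary and the axis-parallel lines through $x$ and $e$. Every point of $\Gamma(y')$ is within distance $2|y-y'|$ of $\Gamma(y)$. Let $Q(y,\delta)$ be the cube of radius $\delta$ about $y$, and let $N(y,\delta)$ be the set of points within distance $2\delta$ of $\Gamma(y)$. For $\delta\le1$,
$$\delta/C\le\mu(N(y,\delta))\le C\delta.$$
If $a\notin N(y,\delta)$, then $\sigma(a,\cdot)$ is constant on $Q(y,\delta)\cap U$, and $a$ remains a walker or remains a rider there.

**Lemma 2.2.** *Let $\gamma(y)=\int g(a,y)\,d\mu(a)$. If $U$ and $\ell$ are small enough, then $|\gamma(0,\theta_1)|\le C\ell$ and, for $y,y'\in U$,*
$$|y-y'|/C\le|\gamma(y)-\gamma(y')|\le\int|g(a,y)-g(a,y')|\,d\mu(a)\le C|y-y'|.$$
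*When $\theta=\theta'$, the lower bound holds for $(\gamma_1,\gamma_2)$ alone.*

**Proof:** The upper bound follows from the properties of $N(y,\delta)$. By (2),
$$\begin{aligned}
(1+\gamma_1)/2&=\mu(a_1<x_1)+\mu(a_1<e_1)-\mu(a_1<b(a_2)),\\
(1+\gamma_2)/2&=\mu(a_1<b(a_2),\,a_2<x_2)+\mu(a_1\ge b(a_2),\,a_2<e_2),\\
\gamma_3&=u^\perp(\theta)\cdot P(y),
\end{aligned}$$
where $P(y)=\int_{CR(y)}\sigma\,d\mu=-\tau u(\theta_1)+O(\ell+|x|)$. This gives $|\gamma(0,\theta_1)|\le C\ell$.

Now change $y$ by $\Delta=(\Delta_1,\Delta_2,\Delta_3)$. Then:

- The entrance moves by $(\Delta_1,\Delta_2)+O(\ell|\Delta|)$.
- The value $b(t)$ moves by $\Delta_1+O(\ell|\Delta|)$, except on an interval of length $O(\ell+|\Delta|)$, where it moves by $O(|\Delta|)$. This change affects $\gamma_2$ only through the points with ordinate between $x_2$ and $e_2$.
- The vector $P$ changes by $O(|\Delta_1|+|\Delta_2|+\ell|\Delta_3|)$.

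Let $\rho_1,\rho_2>0$ be the marginal densities at $0$. Each axis meets the boundary of $K$ twice, so $\rho$, extended by zero, is continuous at almost every point of the axes. By dominated convergence, the three components of $\gamma$ change by
$$2\rho_1\Delta_1,\qquad 2\rho_2\Delta_2,\qquad \tau\Delta_3+O(|\Delta_1|+|\Delta_2|),$$
up to errors $\varepsilon|\Delta|$, where $\varepsilon\to0$ with $\ell$ and the size of $U$. Both lower bounds follow from this triangular form. $\square$

### 2.2 Position of the optimal segment

We use the following standard bound [8, Theorems 2.6.7 and 2.14.1]. Let $\Pi$ range over the Boolean combinations of a bounded number of half-planes. For $n$ independent copies of a weighted point $(a,\omega)$ with $0\le\omega\le\bar\omega$,
$$\mathbb E\sup_\Pi\Big|\sum_{i=1}^n\omega_i\mathbf 1_\Pi(a_i)-n\,\mathbb E\,\omega\mathbf 1_\Pi(a)\Big|\le C\sqrt n,\tag{3}$$
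where $C$ does not depend on the law of $a$. Let $D$ be this supremum for the whole sample, so that $D=O_{\mathbb P}(\sqrt M)$. Each component of $g(\cdot,y)$ is a bounded linear combination of boundedly many such indicators. Hence $|G-M\gamma|\le CD$.

Fix a large number $R$, on which the constants $C$ will not depend. Choose an integer $J=J(M)$ such that $\delta_0=2^JR/M$ satisfies $\delta_0\sqrt M\to\infty$ and $\delta_0/\ell\to0$. Let $y_0$ minimize $|\gamma|$ on $U$, and put
$$Q_0=Q(y_0,\delta_0),\qquad Z=\{y\in U:|G(y)|\le2\bar\omega\}.$$
The set $Z$ contains all the local optima in $U$. By Lemma 2.2, $y_0=(0,\theta_1)+O(\ell)$, and every $y\in Z$ satisfies $|y-y_0|\le C|\gamma(y)|\le C(1+D)/M$. Thus w.h.p. $Z\subseteq Q(y_0,\delta_0/2)$.

**Lemma 2.3.** *Let $\delta=R/M$. There are a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable segment $y^\circ\in Q_0$ such that, with $N=N(y^\circ,\delta)$:*

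- *i) $\mathcal F$ determines which demand points lie in $N$, and the positions and weights of all the others. Given $\mathcal F$, the points in $N$ are independent with law $\mu(\cdot\mid N)$, and carry independent weights with the original law.*
- *ii) With probability at least $1-CR^{-1/4}-o(1)$, we have $Z\subseteq Q(y^\circ,\delta/2)$, and the number of demand points in $N$ is between $R/C$ and $CR$.*

**Proof:** Let $\delta_j=2^{-j}\delta_0$ and $t_j=M\delta_j$. Having defined $y_j$, put $Q_j=Q(y_j,\delta_j)$ and $N_j=N(y_j,\delta_j)$. Let $\mathcal F_j$ be generated by $y_0,\ldots,y_j$ and by the indices, positions and weights of the points outside $N_j$. Write the number of points in $N_j$ as $\lambda_jM\mu(N_j)$, and define on $Q_j$ the continuous function
$$\bar G_j(y)=\sum_{a_i\notin N_j}\omega_i\,g(a_i,y)+\lambda_jM\int_{N_j}g(a,y)\,d\mu(a).$$
Let $y_{j+1}$ be the lexicographically first minimizer of $|\bar G_j|$ on $Q(y_j,\delta_j/2)$.

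Then $y_{j+1}$ is $\mathcal F_j$-measurable, $Q_{j+1}\subseteq Q_j$ and $N_{j+1}\subseteq N_j$. By induction, i) holds at every stage, and $\bar G_j=\mathbb E[G\mid\mathcal F_j]$. We take $\mathcal F=\mathcal F_J$ and $y^\circ=y_J$.

Outside $N_j$, the function $g$ depends on $y\in Q_j$ only through $u^\perp(\theta)$. Together with the upper bound in Lemma 2.2, this gives, for $y,y'\in Q_j$,
$$\big|\bar G_j(y)-\bar G_j(y')-M(\gamma(y)-\gamma(y'))\big|\le C\big(M|\lambda_j-1|+D\big)|y-y'|.\tag{4}$$

Call stage $j$ *good* if
$$\sup_{Q_j}|G-\bar G_j|\le t_j^{3/4}\qquad\text{and}\qquad|\lambda_{j+1}-\lambda_j|\le t_j^{-1/4}.$$
Suppose that $\lambda_j\le2$ and condition on $\mathcal F_j$. By (3), the supremum has expectation at most $C\sqrt{t_j}$. The number of points in $N_{j+1}$ is binomial, so $\lambda_{j+1}$ has mean $\lambda_j$ and variance at most $C/t_j$. Hence the stage fails with probability at most $Ct_j^{-1/4}$.

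W.h.p. $|\lambda_0-1|\le R^{-1/4}$. Since $t_j=2^{J-j}R$, we then have $|\lambda_j-1|\le CR^{-1/4}$ up to the first failure. Consequently all the stages are good with probability at least $1-CR^{-1/4}-o(1)$, and this gives the number of points in $N$.

Assume that all the stages are good, and recall that $D/M\to0$ in probability. For $R$ large, (4) and Lemma 2.2 give
$$|\bar G_j(y)-\bar G_j(y')|\ge M|y-y'|/C\qquad(y,y'\in Q_j).$$
If $y\in Z\cap Q(y_j,\delta_j/2)$, then $|\bar G_j(y_{j+1})|\le|\bar G_j(y)|\le2\bar\omega+t_j^{3/4}$. Hence $|y-y_{j+1}|\le Ct_j^{3/4}/M\le\delta_{j+1}/2$, and ii) follows by induction. $\square$

If the segment were horizontal, one fundamental line could contain both endpoints. The next result excludes this.

**Lemma 2.4.** *W.h.p. $Z$ contains no segment with $\theta=0$.*

**Proof:** If $\theta_1\ne0$, it suffices to take $U$ small. Let $\theta_1=0$, and put $\Xi=(G(y_0)-M\gamma(y_0))/\sqrt M$. On the four open quadrants, $g(a,y_0)$ tends to the values $(1,\pm1,0)$, $(-1,1,1)$ and $(-1,-1,-1)$. These have mean zero and span $\mathbb R^3$, so $\Xi$ converges in law to a nondegenerate Gaussian vector.

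Both $\sup_{Q_0}|G-\bar G_0|$ and $t_0|\lambda_0-1|$ are $O_{\mathbb P}(\sqrt{t_0})$, and $t_0=o(M)$. By (4), uniformly on $Q_0$,
$$G(y)=M\gamma(y)+\sqrt M\,\Xi+o_{\mathbb P}(\sqrt M).$$
Hence, if some $(x,0)$ belongs to $Z$, then $\Xi$ lies within $o_{\mathbb P}(1)$ of the deterministic set $\{-\sqrt M\gamma(x,0):(x,0)\in U\}$.

By Lemma 2.2, this set is contained in the graph of a $C$-Lipschitz function of the first two coordinates. The Gaussian measure of the $\varepsilon$-neighbourhood of such a graph is $O(\varepsilon)$, uniformly over the graphs. The result follows, since the law of $\Xi$ converges in the Prokhorov metric. $\square$

Let $Q_0^\nu$ be the cube $Q_0$ associated with $\theta_\nu$, and let $Y_\nu$ be the minimum of $f$ on it. To separate these four values we use the antichain argument of Erdős [3].

**Lemma 2.5.** *For $\nu\ne\nu'$ and every fixed $L$, $\mathbb P(|Y_\nu-Y_{\nu'}|\le L\ell)\to0$.*

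**Proof:** Let $y$ and $y'$ be the centers of the two cubes, with endpoints $x,e$ and $x',e'$. Put $\psi(a)=d(a,y)-d(a,y')$, so that $\psi(x')\ge0$. Let $\eta>0$ be a small constant.

- If $\|x-x'\|_1\ge\eta\ell$, then $\psi(x)\le-\ell\min\{\eta,1/k\}$.
- Otherwise $\|e-x'\|_1\ge(1-\eta)\ell$ and $\|e-e'\|_1\ge\ell/C$, because $\theta_\nu\ne\theta_{\nu'}$. Since $k>1$ and $d(e,y)\le\ell/k$, we get $\psi(e)\le-\ell/C$.

The function $d$ is Lipschitz and $\delta_0=o(\ell)$. Hence there are disjoint discs $B_0,B_1\subset K$ of radius $\ell/C$ such that
$$d(a',z)-d(a,z)\ge d(a',z')-d(a,z')+\ell/C$$
for all $a\in B_0$, $a'\in B_1$, $z\in Q_0^\nu$ and $z'\in Q_0^{\nu'}$. Moving a point of weight at least $1$ from $B_0$ to $B_1$ therefore increases $Y_\nu-Y_{\nu'}$ by at least $\ell/C$.

The number $m$ of points of weight at least $1$ in $B_0\cup B_1$ tends to infinity in probability, because $M\ell^2\to\infty$. Generate each of them by drawing a position in each disc and then choosing between the two with an independent coin. The bias of these coins is bounded away from $0$ and $1$.

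Condition on everything except the coins. The outcomes with $|Y_\nu-Y_{\nu'}|\le L\ell$ contain no chain with more than $CL+1$ elements. They are therefore a union of at most $CL+1$ antichains of $\{0,1\}^m$. An antichain with $n_j$ elements of rank $j$ satisfies $\sum_j n_j/\binom mj\le1$ by [7]. Its probability is thus at most the largest binomial probability, which is $O(m^{-1/2})$. $\square$

### 2.3 Proof of Theorem 2.1

Let $E_\nu$ be the event that $Y_\nu$ is smaller than the other three minima. By Lemma 2.5, $\sum_\nu\mathbb P(E_\nu)\to1$. We will prove that
$$\mathbb P(f_I>f^*,\,E_1)=\tfrac12\,\mathbb P(E_1)+O(R^{-1/4})+o(1).\tag{5}$$
Statement i) follows by adding the four analogous identities and letting $R\to\infty$.

Write $y^\circ=(x^\circ,\theta^\circ)$, let $e^\circ$ be its entrance, and put $Q=Q(y^\circ,\delta)$. Call the demand points in $N$ *near*. By Lemma 2.3, we may restrict ourselves to the $\mathcal F$-measurable event that their number $n$ is between $R/C$ and $CR$.

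**(1) The near points do not decide the direction.** On the four cubes $Q_0^\nu$ we have $d(a,y)=\|a\|_1+O(\ell)$. Deleting the near points therefore changes each difference $Y_\nu-Y_{\nu'}$ by $O(R\ell)$. Let $E_1'$ be the event $E_1$ evaluated after this deletion. It is $\mathcal F$-measurable, and by Lemma 2.5 it coincides with $E_1$ up to probability $o(1)$.

**(2) Local form of the objective.** Take a square of side $C\ell$, centered at the origin, that contains the $\ell$-neighbourhoods of $x^\circ$ and $e^\circ$. Its mass under $\mu(\cdot\mid N)$ is $O(\ell)$, so w.h.p. it contains no near point.

Consider the translated segments $(x^\circ+\xi/M,\theta^\circ)$ with $|\xi|\le R$. Since $\delta=o(\ell)$, each near point $a$ is of exactly one of the four kinds below. The last column gives $Md(a,\cdot)$ up to an additive constant, and the signs $\sigma_j$ in it do not depend on $\xi$. The function $b$ is that of $y^\circ$.

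| Kind | Position | Kink $r$ | Contribution |
|---|---|---|---|
| $V_x$ | near the vertical line through $x^\circ$ (a walker) | $M(a_1-x_1^\circ)$ | $\lvert\xi_1-r\rvert+\sigma_2\xi_2$ |
| $V_e$ | near the vertical line through $e^\circ$ (a rider) | $M(a_1-e_1^\circ)$ | $\lvert\xi_1-r\rvert+\sigma_2\xi_2$ |
| $V_b$ | near a ray bounding $CR(y^\circ)$ | $M(a_1-b(a_2))$ | $-\lvert\xi_1-r\rvert+\sigma_2\xi_2$ |
| $H$ | near a horizontal line of $\Gamma(y^\circ)$, served by $z^\circ$ | $M(a_2-z_2^\circ)$ | $\sigma_1\xi_1+\lvert\xi_2-r\rvert$ |

The other demand points contribute affine functions. Hence
$$M\big(f(x^\circ+\xi/M,\theta^\circ)-f(y^\circ)\big)=\varphi_1(\xi_1)+\varphi_2(\xi_2),$$
where each $\varphi_j$ is piecewise linear, with $\varphi_j(0)=0$. Every slope of $\varphi_j$ is a signed sum of all the $M$ weights.

The *offset* in coordinate $1$ of a point of the first three kinds is its kink. A point of kind $H$ has two offsets in coordinate $2$, namely $M(a_2-x_2^\circ)$ and $M(a_2-e_2^\circ)$.

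**(3) Absence of near ties.** Given $\mathcal F$, the following hold w.h.p.:

- (S1) Offsets of different points in the same coordinate differ by more than $\sqrt\ell$.
- (S2) The values of $\varphi_j$ at different kinks in $[-R,R]$ differ by more than $\sqrt\ell$.

First, w.h.p. every possible slope has absolute value at least $\ell^{1/4}$. In case (a), the slopes are odd integers. In case (b), each slope of $\varphi_j$ is a fixed $\mathcal F$-measurable number plus one of the $2^n$ signed sums of the near weights. An atomless law gives uniformly small mass to short intervals, so the claim holds in this case too.

Now fix such weights, and all the positions but one. When the free point gives the rightmost of two kinks, the difference of their $\varphi_j$-values is a piecewise linear function of that kink. It has at most $n$ pieces, each with slope at least $\ell^{1/4}$ in absolute value. The positions that violate (S1), or violate (S2) in this way, thus have area $O(\ell^{1/4}/M)$ for fixed $R$. The density of $\mu(\cdot\mid N)$ is $O(M)$, and a union bound over the near points proves (S1) and (S2).

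**(4) The fundamental lines through the endpoints.** Let $p_j$ be the near point whose kink has the least value of $\varphi_j$ among the kinks of $\varphi_j$ in $[-R,R]$. Assume $E_1$, the properties in steps (2) and (3), and the conclusions of Lemmas 2.1, 2.3 and 2.4 for all four directions.

Let $\hat y=(x^\circ+\hat\xi/M,\hat\theta)$ be any optimal segment. It lies in one of the cubes $Q_0^\nu$, and $E_1$ forces $\nu=1$. Thus $\hat y\in Z\subseteq Q(y^\circ,\delta/2)$.

On $Q$, the near points change $G$ by $O(n)$ and the other points change it by $O(M\delta)$. Hence
$$|G|\le CR\quad\text{and}\quad M|f(x,\theta)-f(x,\theta^\circ)|\le CR^2\ell\qquad\text{on }Q.\tag{6}$$
It follows that $\varphi_j$ is $CR$-Lipschitz, and that $\hat\xi_j$ minimizes it on $[-R,R]$ up to an error $CR^2\ell=o(\sqrt\ell)$.

By Lemma 1.1, some demand point holds coordinate $j$ at $\hat y$. It is a near point, and its kink is within $R\ell$ of $\hat\xi_j$. By (S2), this point is $p_j$. In particular, $p_1$ is of kind $V_x$ or $V_e$.

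Any demand point that shares its $j$-th coordinate with an endpoint of $\hat y$ is near and has an offset within $R\ell$ of $\hat\xi_j$. By (S1), it is again $p_j$. The two endpoints have different abscissas, and by Lemma 2.4 they have different ordinates.

Therefore exactly one endpoint lies on a vertical fundamental line, namely the one serving $p_1$. Likewise, exactly one lies on a horizontal fundamental line, the one serving $p_2$. Since $\hat y$ was an arbitrary optimum,
$$f_I>f^*\iff p_1\text{ and }p_2\text{ are served by different endpoints.}\tag{7}$$

**(5) The fair coin.** We now condition on $\mathcal F$ only. Draw a point from $\mu(\cdot\mid N)$, given that it lies in one of the strips $|a_1-x_1^\circ|\le2\delta$ and $|a_1-e_1^\circ|\le2\delta$. The functions
$$t\mapsto\int_0^\infty\rho(t,s)\,ds,\qquad t\mapsto\int_{-\infty}^0\rho(t,s)\,ds$$
are continuous and positive at $0$, and $x_1^\circ,e_1^\circ=O(\ell)$. Hence, up to $o(1)$ in total variation, the strip containing the point is a fair coin, independent of the kink, the sign of $a_2$ and the weight. Since $n\le CR$, this holds jointly for all the near points in the two strips.

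The kinds $V_x$ and $V_e$ have identical contributions in step (2). Thus $\varphi_1$, $\varphi_2$, the indices of $p_1$ and $p_2$, and the endpoint serving $p_2$ do not depend on these coins. Neither does the event $E$ that $E_1'$ holds, $p_1$ and $p_2$ exist, and $p_1$ lies in one of the two strips.

On $E$, the endpoint serving $p_1$ is given by its coin. So the probability that $E$ and the right-hand side of (7) both hold is $\frac12\mathbb P(E)+o(1)$. By steps (1) and (4), outside an event of probability $O(R^{-1/4})+o(1)$, the events $E$ and $E_1$ coincide and (7) is valid on them. This proves (5).

Finally, we prove ii). Given $\mathcal F$, each near point lies within $\delta$ of the vertical line through $x^\circ$ with probability at least $1/C$. The same holds for the horizontal line. Since $n\ge R/C$, except with probability $2\exp(-R/C)$ there is a point $x\in I$ with $(x,\theta^\circ)\in Q$. Under the assumptions of step (4), (6) then gives $f_I-f^*\le CR^2/M$. Adding over the four directions,
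$$\limsup_{M\to\infty}\mathbb P\big(M(f_I-f^*)>CR^2\big)\le CR^{-1/4},$$
and the result follows. $\square$

## 3 Number and value of the sliding solutions

In this section the demand points and their weights are arbitrary.

**Theorem 3.1.** *For every $k>1$, $\ell>0$ and $M=6n+6$ with $n\ge1$, there is a weighted instance, with distinct abscissas and distinct ordinates, in which at least $(M/6)^3$ sliding segments are strict local optima. All of them satisfy condition ii) of [5].*

**Theorem 3.2.** *For every instance,*
$$f_I-f^*\le\frac{\sqrt2-1}{2}\,\ell\sum_{i=1}^M\omega_i.$$
*For each $k\ge1$, the constant is best possible.*

**Remark 3.1.** In [2, Section 3.2], the sliding segments are covered by $O(M^3)$ arcs, on each of which $f$ has the form $b_1+b_2\cos\theta+b_3\sin\theta$. The order in Theorem 3.1 is therefore exact. Moreover, the finite set of [5] remains cubic in the worst case after adding any further necessary condition for local optimality.

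### 3.1 Proof of Theorem 3.1

Fix $\theta^\circ\in(0,\pi/4)$ such that $u=u(\theta^\circ)=(u_1,u_2)$ satisfies $u_1-u_2>1/k$. Let $y^\circ=(0,\theta^\circ)$. Formula (2) is valid near $y^\circ$. Writing $e-x=(p,q)$, the boundary of the captation region consists of:

- an upper ray at abscissa $v^+=e_1-(p+q-\ell/k)/2$;
- a lower ray at abscissa $v^-=e_1-(p-q-\ell/k)/2$;
- a piece of the line $a_1+a_2=x_2+v^-$ joining them.

Let $v^\pm_\circ$ be these abscissas at $y^\circ$, and let $z$ be the midpoint of the diagonal piece at $y^\circ$. Put $\eta=1/(4n)$. Choose $\delta>0$ small, and then $\varepsilon>0$ much smaller.

The words *left* and *below* will mean that the corresponding coordinate is less than $-\ell$, and *right* and *above* that it exceeds $2\ell$. These coordinates are fixed and pairwise different. We use five families of demand points.

| Family | Index | Weight | Position |
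|---|---|---|---|
| $A^+$ | $1\le m\le n$ | $1$ | above, with abscissa $v^+_\circ+\varepsilon u_1(u_1-u_2)(m-\frac12)$ |
| $A^-$ | $1\le m\le n$ | $1$ | below, with abscissa $v^-_\circ+\varepsilon u_1(u_1+u_2)(m-\frac12)$ |
| $A^e$ | $0\le m\le2n$ | $1$ | above, with abscissa $\ell u_1+\varepsilon(u_1^2-u_2^2)m/2$ |
| $A^x$ | $0\le m\le n$ | $\eta$ | left, with ordinate $m\delta$ |
| $A^d$ | $1\le m\le n$ | $\eta$ | $z+(m-\frac12)(\delta/2,\delta/2)$ |

We add four heavy points, one for each combination of left or right with above or below. This makes $6n+6$ points in all.

For $(i,j,r)\in\{0,\ldots,n\}^3$, say that a segment near $y^\circ$ is in *state* $(i,j,r)$ if:

- $e_1$ is the abscissa of point $i+j$ of $A^e$, and $x_2=r\delta$;
- the first $i$ points of $A^+$, the first $j$ of $A^-$ and the first $r$ of $A^d$ strictly prefer to walk, and the other points of these three families strictly prefer to ride.

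The state determines the sums $X$ and $Y$ of $\omega\sigma$ over the walkers and the riders, respectively. The heavy walkers have $\sigma=(1,\pm1)$ and the heavy riders have $\sigma=(-1,\pm1)$. Since $u_1>u_2>0$ and $\varepsilon$ is small, we can give them positive weights such that $X=-Y=(\ell/\varepsilon)u$ in state $(0,0,0)$.

The elementary changes of state act as follows.

| Change | Increment of $X$ | Increment of $Y$ |
|---|---|---|
| a point of $A^+$ becomes a walker | $(-1,-1)$ | $(-1,1)$ |
| a point of $A^-$ becomes a walker | $(-1,1)$ | $(-1,-1)$ |
| a point of $A^d$ becomes a walker | $(-\eta,-\eta)$ | $(-\eta,-\eta)$ |
| $e_1$ passes to the next point of $A^e$ | $(0,0)$ | $(2,0)$ |
| $x_2$ passes to the next point of $A^x$ | $(0,2\eta)$ | $(0,0)$ |

Hence, in state $(i,j,r)$,
$$X=(\ell/\varepsilon)u+(-i-j-\eta r,\ j-i+\eta r),\qquad Y=-X-(2\eta r,0).\tag{8}$$

Let $y_{ijr}$ be the segment with the values of $e_1$ and $x_2$ prescribed by this state, and with the direction of the vector $X$ in (8). We check that it is indeed in state $(i,j,r)$. Its angle satisfies
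$$\ell(\theta-\theta^\circ)=\varepsilon w+O(\varepsilon^2),\qquad w=(u_1+u_2)(j+\eta r)-(u_1-u_2)i.$$
Thus $(p,q)=\ell u+\varepsilon w(-u_2,u_1)+O(\varepsilon^2)$. Put $\zeta=\eta r(u_1+u_2)/(2u_1)\in[0,\frac14]$. Substitution gives
$$\begin{aligned}
v^+&=v^+_\circ+\varepsilon u_1(u_1-u_2)(i-\zeta)+O(\varepsilon^2),\\
v^-&=v^-_\circ+\varepsilon u_1(u_1+u_2)(j+\zeta)+O(\varepsilon^2),\\
x_2+v^-&=v^-_\circ+r\delta+O(\varepsilon).
\end{aligned}$$
For small $\varepsilon$, the three pieces of the boundary therefore separate $A^+$, $A^-$ and $A^d$ as required. In particular, the $(n+1)^3$ segments $y_{ijr}$ are different.

No demand point has abscissa near $0$ or ordinate near $\ell u_2$, so these segments are sliding. They satisfy condition ii), because $w^a=-X_1$ and $w^b=-Y_2=X_2>0$.

Finally, by (8), a small displacement of $y_{ijr}$ changes $f$ by
$$X\cdot\Delta x+Y\cdot\Delta e+|\Delta e_1|+\eta|\Delta x_2|
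=\ell\|X\|_2(1-\cos\Delta\theta)+\big(|\Delta e_1|-2\eta r\,\Delta e_1\big)+\eta|\Delta x_2|.$$
Since $2\eta r\le1/2$, this is positive unless the displacement is zero. $\square$

### 3.2 Proof of Theorem 3.2

Suppose that $f_I>f^*$, so that some sliding segment is optimal. We move it along its two fundamental lines, as in [2, 5]. After translating and reflecting the axes, its endpoints are $(-\ell\cos\theta,0)$ and $(0,\ell\sin\theta)$, and the optimum corresponds to some $\theta^*\in(0,\pi/2)$.

Keep every demand point assigned to the same endpoint. Until an endpoint reaches $I$, the resulting cost is a constant minus $\ell(A\cos\theta+B\sin\theta)$. Here $|A|$ and $|B|$ are at most the weights assigned to the respective endpoints. This cost bounds $f$ from above and is least at $\theta^*$. Hence $(A,B)=T(\cos\theta^*,\sin\theta^*)$, with
$$0\le T\le\frac{\sum_i\omega_i}{\cos\theta^*+\sin\theta^*}.$$

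By symmetry, let $\theta^*\le\pi/4$. As $\theta$ decreases, an endpoint reaches $I$ no later than $\theta=0$, because the origin belongs to $I$. Therefore
$$f_I-f^*\le T\ell(1-\cos\theta^*)\le\frac{1-\cos\theta^*}{\cos\theta^*+\sin\theta^*}\,\ell\sum_i\omega_i.$$
The fraction increases on $[0,\pi/4]$ and equals $(\sqrt2-1)/2$ at $\pi/4$. This proves the bound.

To see that it is sharp, take the points $(-L,0)$ and $(0,L)$ with weight $1$, and the origin with weight $\eta>0$. Let $L$ be large in terms of $\eta$ and $\ell$. The segment with endpoints $(-\ell/\sqrt2,0)$ and $(0,\ell/\sqrt2)$ gives
$$f^*\le2L-\sqrt2\,\ell+\ell/k+\eta\ell.$$
For a segment with an endpoint in $I$, we distinguish two cases.

1. That endpoint is not the origin. Then $f\ge(2+\eta)(L-\sqrt2\,\ell)\ge2L$.
2. That endpoint is the origin. If the two points of weight $1$ are served by the same endpoint, they walk at least $2L$ in total. Otherwise one walks $L$, the other walks at least $L-\ell$, and one of them rides.

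In all cases $f\ge2L-\ell+\ell/k$. Hence $f_I-f^*\ge(\sqrt2-1-\eta)\ell$. The total weight is $2+\eta$, and letting $\eta\to0$ gives the result. $\square$
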